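\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the rate of convergence of a max-pooling convolutional
neural network of polynomial size learned by stochastic gradient descent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Image classification is studied for an a posteriori probability which is the
maximum of an unknown smooth function over all windows of the image. An
over-parametrized convolutional neural network of polynomial size is trained by
one pass of stochastic gradient descent on a nonconvex penalized least squares
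criterion. It is shown to attain the minimax rate of convergence up to a
logarithmic factor, for every degree of smoothness and every distribution of the
images. The bound does not depend on the size of the image. It is also shown that
linear combinations of polynomially many features chosen without the labels
cannot estimate the a posteriori probability at any such rate.

\section{Introduction}

\subsection{Scope of this paper}

Many image classification tasks ask whether an object is present somewhere in the
image. Kohler, Krzy\.zak and Walter (2022) described such tasks by max-pooling
models. They showed that convolutional neural networks (CNNs) which minimize the
empirical risk exactly converge at a rate whose exponent does not depend on the
number of pixels.

Two counterparts are known for networks trained by a gradient method. Kohler,
Krzy\.zak and Walter (2024) use a network of polynomial size, but replace the
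maximum in the model by an average. Kohler, Krzy\.zak and S\"anger (2024) keep the
maximum, but need a network of exponential size and obtain a slower rate than
empirical risk minimization.

This leaves open whether a gradient method can train a network of polynomial size
so that it avoids the curse of dimensionality in a max-pooling model. We show that
it can, and that it loses only a logarithmic factor against the best possible
classifier.

\subsection{Image classification}

An image is an element of $[0,1]^{d_1\times d_2}$. We observe independent copies
$(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ is an image and
$Y\in\{0,1\}$ is its class. Write $\eta(x)=\PROB\{Y=1\mid X=x\}$ for the
a posteriori probability and $\phi^*=1_{\{\eta>1/2\}}$ for the Bayes classifier. A
classifier $\phi_n$ built from the data is judged by its excess risk
\[
\mathcal E(\phi_n)=\PROB\{\phi_n(X)\neq Y\}-\PROB\{\phi^*(X)\neq Y\}.
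\]

Fix $\kappa\le\min\{d_1,d_2\}$ and set $d=\kappa^2$. An image $x$ has
$N=(d_1-\kappa+1)(d_2-\kappa+1)$ blocks of $\kappa\times\kappa$ adjacent pixels.
We call them windows, regard them as vectors in $[0,1]^d$, and denote their list
by $Z(x)$. Part a) of the next definition is the model of Kohler, Krzy\.zak and
Walter (2022) without a hierarchical constraint.

\begin{definition}\label{de1}
\normalfont
\textbf{a)} The function $\eta$ satisfies a \textbf{$(p,C)$-smooth max-pooling
model} if there is a $(p,C)$-smooth function $f:\R^d\to[0,1]$ (see Subsection
\ref{notation}) with
\[
\eta(x)=\max_{z\in Z(x)}f(z)\qquad(x\in[0,1]^{d_1\times d_2}).
\]
\textbf{b)} Let $1\le d^*\le d$. The windows of $X$ have \textbf{dimension $d^*$
with constant $c_0$} if almost surely they all lie in a fixed set
$\mathcal Z\subseteq[0,1]^d$ which, for every $h\in(0,1]$, can be partitioned into
at most $c_0h^{-d^*}$ Borel sets of diameter at most $h$.
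\end{definition}

Part b) always holds with $d^*=\kappa^2$ and a constant depending only on $\kappa$.
We assume nothing else about $X$. In particular, its windows may depend on each
other in any way.

\subsection{Convolutional neural networks}\label{networks}

Let $\sigma(t)=1/(1+e^{-t})$. Our building block has one convolutional layer with
$R$ channels, a linear layer and a global max-pooling layer. Its weight vector
$\theta\in\R^{R(d+2)}$ consists of filters $w_i\in\R^d$ and numbers $b_i,v_i$
$(i=1,\dots,R)$, and it computes
\begin{equation}\label{block}
\psi_\theta(x)=T_1\Big(\max_{z\in Z(x)}g_\theta(z)\Big),\qquad
g_\theta(z)=\sum_{i=1}^R v_i\,\sigma(w_i^Tz+b_i).
\end{equation}
Here $T_1$ is truncation to $[-1,1]$.

We compute $K$ blocks in parallel. Their outputs $\psi=(\psi_1,\dots,\psi_K)$ are
combined by a smoothed maximum with outer weights $u\in\R^K$. Given $J\in\N$, set
$\tau_j=(j-1/2)/J$ for $j=1,\dots,J$, and
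\begin{equation}\label{head}
a_{j,k}=\sigma\big(J(\psi_k-\tau_j)-8\log n\big),\quad
Q_j=\sum_{k=1}^Ku_k^2\,a_{j,k},\quad
m(u,\psi)=\frac1J\sum_{j=1}^J\big(1-e^{-Q_j}\big).
\end{equation}
The whole network has the weight vector $\mathbf w=(u,\theta_1,\dots,\theta_K)$
and the output
\[
m_{\mathbf w}(x)=m\big(u,(\psi_{\theta_k}(x))_{k=1,\dots,K}\big)\in[0,1].
\]

Formula (\ref{head}) describes a maximum over the blocks under dropout and noise.
Take a Poisson number of copies of $\psi_k$, with mean $u_k^2$, independently for
each $k$. Add $(\xi-8\log n)/J$ to each copy, with independent standard logistic
variables $\xi$. Let $H$ be the point of $\{0,1/J,\dots,1\}$ nearest to the largest
result, and let $H=0$ if there are no copies. Then
$\PROB\{H\ge j/J\}=1-e^{-Q_j}$, so $m(u,\psi)=\EXP H$.

\subsection{Main results}

We train this network by $n$ steps of stochastic gradient descent, starting from
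one random initialization. There are no projections or restarts, and $K$ is a fixed
power of $n$. In a $(p,C)$-smooth max-pooling model the resulting classifier
satisfies
\[
\mathcal E(\phi_n)\le c\cdot(\log n)^2\cdot n^{-\frac{p}{2p+\kappa^2}}
\]
for every $p>0$, where $c$ does not depend on $d_1$ and $d_2$. No classifier has a
better exponent. If the windows have dimension $d^*$, then $d^*$ replaces
$\kappa^2$. For $p\le1$, a variant whose filters are taken from the data needs only
$O((nd_1d_2)^3)$ operations, however large the windows are. We also show that for
kernel and random feature estimates of $\eta$, the exponent tends to zero as the
image grows.

The proof starts from the fact that $f$ is close to the maximum of a moderate
number of small networks, each of which lies \emph{below} $f$. The random
initialization contains these networks. After pooling they lie below $\eta$ on
every image, so the expected gradient exerts almost no downward force on their
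outer weights, whatever the other blocks do. When the network underestimates
$\eta$, one of these weights grows multiplicatively in expectation. When it
overestimates $\eta$, the norm of $u$ shrinks. A single potential function records
both kinds of progress.

\subsection{Discussion of related results}

The closest result is that of Kohler, Krzy\.zak and S\"anger (2024). They train a
linear combination of deep max-pooling CNNs by projected stochastic gradient
descent, and obtain the rate $(\log n)^2n^{-\min\{p/(4p+8),1/8\}}$ in the
hierarchical max-pooling model. Their argument needs some of the parallel networks
to be initialized near a network that solves the entire problem. The number of
parallel networks is therefore exponential in a power of $n$. Remark 2 compares the
rates. Brutzkus and Globerson (2021) analyze gradient descent for max-pooling
networks on special distributions built from orthogonal patterns. Zhou et al.\
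(2026) obtain minimax rates for networks of polynomial width by comparing them with
kernel methods. Theorem \ref{th3} b) shows that kernel estimates of $\eta$ are not
good enough in our model.

From Drews and Kohler (2022), Kohler and Krzy\.zak (2022) and, for CNNs, Kohler,
Krzy\.zak and Walter (2024) we take the following device. Among polynomially many
random networks of fixed size one finds all pieces of a good approximation, and
small steps keep their weights in place. These papers combine the pieces linearly
and use convexity in the outer weights. Our criterion is convex neither in $u$ nor
in $(u_k^2)_k$.

Max-pooling models are a form of multiple instance learning. Blum and Kalai (1998)
treat independent instances. For dependent instances of growing dimension, Auer,
Long and Srinivasan (1998) prove hardness results. Sabato and Tishby (2012) give a
reduction to single instance learning with one-sided error, and Goel and Klivans
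(2019) use kernels to handle smooth monotone combining functions. The discrete
analogue of our model is a probabilistic decision list with decreasing
probabilities. Kearns and Schapire (1994) learn such lists by a greedy algorithm,
and Kalai (2007) learns more general functions whose level sets are halfspaces.

Several ingredients of our proof are known. The balance between promoted and
demoted weights is that of Winnow (Littlestone (1988)), and our potential is the
unnormalized relative entropy used by Kivinen and Warmuth (1997). Amid and Warmuth
(2020) showed that gradient descent on squared weights imitates Winnow. The layer
(\ref{head}) is related to noisy-or pooling (Maron and Lozano-P\'erez (1998)) and to
maxout with dropout (Goodfellow et al.\ (2013)). Approximation by maxima of
minorants is used in max-plus numerical methods (Akian, Gaubert and Lakhoua
(2008)). The new step is in Lemmas \ref{le2} and \ref{le3}. They show that, for
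noisy labels and arbitrary inputs, the expected decrease of the potential under an
exact gradient step controls the estimation error.

\subsection{Notation}\label{notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum
norm and $\log$ for the natural logarithm. For $p>0$ let $q=\lceil p\rceil-1$. A
function on $\R^d$ is $(p,C)$-smooth if it is $q$ times differentiable and each
partial derivative $g$ of order $q$ satisfies $|g(y)-g(z)|\le C\|y-z\|^{p-q}$ for
all $y,z$. Running times count arithmetic operations and evaluations of elementary
functions. We always assume $n\ge3$.

\subsection{Outline}

Section \ref{se2} describes the training procedure. Section \ref{se3} states the
upper and lower bounds, which are proved in Section \ref{se4}.

\section{Definition of the estimate}\label{se2}

Our loss is the mean squared error of the variable $H$ from Subsection
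\ref{networks}. For $y\in[0,1]$ it equals
\begin{equation}\label{loss}
\ell(u,\psi,y)=\EXP(H-y)^2
=y^2+\frac2J\sum_{j=1}^J(\tau_j-y)\big(1-e^{-Q_j}\big).
\end{equation}
Since $\ell(u,\psi,y)=(m(u,\psi)-y)^2+\mathrm{Var}(H)$, this is least squares with a
penalty that does not involve the label. Only the explicit formula on the right of
(\ref{loss}) is used, so $H$ is never sampled. The loss on the $t$-th observation
is
\[
F_t(\mathbf w)=\ell\big(u,(\psi_{\theta_k}(X_t))_{k=1,\dots,K},Y_t\big).
\]

We start from $u_k^{(0)}=K^{-1/2}$ for all $k$. The components of
$\theta_1^{(0)},\dots,\theta_K^{(0)}$ are drawn uniformly from $[-\beta_n,\beta_n]$,
independently of each other and of the data. For $t=1,\dots,n$ we set
\begin{equation}\label{sgd}
u^{(t)}=u^{(t-1)}-\frac1{32}\,\nabla_uF_t(\mathbf w^{(t-1)}),\qquad
\theta_k^{(t)}=\theta_k^{(t-1)}-\mu_n\,\nabla_{\theta_k}F_t(\mathbf w^{(t-1)}).
\end{equation}
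As in backpropagation, the maximum in (\ref{block}) is differentiated at the first
maximizing window, and $T_1'$ is the indicator of $[-1,1]$. The estimate of $\eta$
and the classifier are
\begin{equation}\label{estimate}
\eta_n(x)=\frac1n\sum_{t=0}^{n-1}m_{\mathbf w^{(t)}}(x),\qquad
\phi_n=1_{\{\eta_n>1/2\}}.
\end{equation}
Our proofs give the same bounds for the single network $m_{\mathbf w^{(t)}}$ with
$t$ drawn uniformly from $\{0,\dots,n-1\}$.

\section{Main results}\label{se3}

\begin{theorem}\label{th1}
Let $p,C>0$. Assume that $\eta$ satisfies a $(p,C)$-smooth max-pooling model, and
that the windows of $X$ have dimension $d^*$ with constant $c_0$. Let $D\ge p$ be an
even integer, and choose
\[
R=(D+1)\binom{d+D}{D},\qquad
J=\Big\lceil n^{\frac{p}{2p+d^*}}\Big\rceil,\qquad
\beta_n=n^{4D+3},
\]
\[
0\le\mu_n\le n^{-8D-10},\qquad K\ge n^{(8D+8)R(d+2)+1}.
\]
Then the estimate of Section \ref{se2} satisfies
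\[
\mathcal E(\phi_n)\le2\,\EXP\int|\eta_n-\eta|\,d\PROB_X
\le c_1\cdot\log n\cdot\log K\cdot n^{-\frac{p}{2p+d^*}},
\]
where $c_1$ depends only on $p,C,\kappa,D,d^*$ and $c_0$.
\end{theorem}

\noindent\textbf{Remark 1.}
For the smallest admissible $K$, the logarithmic factor is of order $(\log n)^2$.
The training time is then polynomial in $n$ and linear in $d_1d_2$. The degree of
the polynomial is large, and we have not optimized it. The inner weights move very
little, so the network learns by selecting blocks. The use of two stepsizes is only
a matter of scaling. Put $\gamma=n^{4D+5}$, replace $u_k$ by $\gamma u_k$ in
(\ref{head}), and divide $u^{(0)}$ by $\gamma$. Then the theorem holds with the
common stepsize $1/(32\gamma^2)$ for all weights.

\medskip\noindent\textbf{Remark 2.}
For $p\ge1$, compositions of bounded $(p,C)$-smooth functions are $(p,C')$-smooth.
Hence Theorem \ref{th1} covers the hierarchical max-pooling model of level $l$,
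where $\kappa=2^l$, and gives the exponent $p/(2p+4^l)$. For $l=1$ this is the
exponent obtained by empirical risk minimization in Kohler, Krzy\.zak and Walter
(2022). It exceeds the exponent of Kohler, Krzy\.zak and S\"anger (2024) quoted
above if $l=1$ or $6p>4^l$. Our estimate does not exploit the hierarchy, and for
$l\ge2$ we do not claim the exponent $p/(2p+4)$ of empirical risk minimization.

\medskip\noindent\textbf{Remark 3.}
The proof of the $L_1$ bound uses only that $Z(x)$ is a finite nonempty list of
vectors in $[0,1]^d$ and that $Y\in[0,1]$. It therefore applies to multiple instance
regression with arbitrarily dependent instances. It also applies to tasks with
several objects. Let $\eta=G(\eta^{(1)},\dots,\eta^{(r)})$, where each $\eta^{(i)}$
satisfies a $(p,C)$-smooth max-pooling model, $p\ge1$, and $G:\R^r\to[0,1]$ is
$(p,C)$-smooth and nondecreasing in each argument. Then $\eta$ is the maximum of a
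smooth function over all $r$-tuples of windows. Pooling over these tuples gives the
exponent $p/(2p+r\kappa^2)$.

\medskip
The size of the network in Theorem \ref{th1} grows quickly with $\kappa$. For
$p\le1$ this can be avoided by using observed windows as filters, as is sometimes
done in practice (Coates and Ng (2011)).

\begin{theorem}\label{th2}
Let $(X,Y)$ be as in Theorem \ref{th1} with $p\le1$, and choose $J$ as there. Let
$X_1',\dots,X_n'$ be further independent copies of $X$. Replace the blocks
(\ref{block}) by the $K=nN(J+1)$ fixed functions
\[
\psi_{y,i}(x)=T_1\Big(\max_{z\in Z(x)}\big(i/J-C\|z-y\|^p\big)\Big),
\]
where $y$ runs through the windows of $X_1',\dots,X_n'$ and $i\in\{0,\dots,J\}$.
Train $u$ as in Section \ref{se2}. This takes $O((nd_1d_2)^3)$ operations, and
\[
\mathcal E(\phi_n)\le2\,\EXP\int|\eta_n-\eta|\,d\PROB_X
\le c_2\cdot\log n\cdot\log(nd_1d_2)\cdot n^{-\frac{p}{2p+d^*}},
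\]
where $c_2$ depends only on $p,C,d^*$ and $c_0$.
\end{theorem}

Our last theorem gives two lower bounds. Let $\mathcal M$ be the set of all
functions that satisfy a $(p,C)$-smooth max-pooling model.

\begin{theorem}\label{th3}
Let $p,C,\rho>0$ and $\kappa\le\min\{d_1,d_2\}$.

\noindent\textbf{a)} For every $n$ there is a distribution of $X$ such that every
classifier $\phi_n$ satisfies
\[
\sup_{\eta\in\mathcal M}\mathcal E(\phi_n)\ge c_3\cdot n^{-\frac{p}{2p+\kappa^2}}.
\]
\textbf{b)} For every $n$ there is a distribution of $X$ with the following
property. Let $\mathcal V$ be a linear space of functions of dimension at most
$n^\rho$, which may depend on $X_1,\dots,X_n$ and on random variables independent of
the data. Then
\[
\sup_{\eta\in\mathcal M}\EXP\inf_{g\in\mathcal V}\int|g-\eta|^2\,d\PROB_X
\ge c_4\cdot n^{-\frac{2\rho p}{N}}.
\]
Here $c_3>0$ depends only on $p,C,\kappa$, and $c_4>0$ only on $p,C,N$.
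\end{theorem}

\noindent\textbf{Remark 4.}
Part b) covers every kernel estimate whose kernel is chosen without the labels. It
also covers every linear combination of polynomially many random networks with
frozen inner weights. Since $|\eta_n-\eta|\le1$, Theorem \ref{th1} bounds the
squared $L_2$ error of our estimate as well. In the worst case over the model, our
estimate is therefore better than all of these by a power of $n$ as soon as
$N>2\rho(2p+\kappa^2)$.

\section{Proofs}\label{se4}

\subsection{Auxiliary results}

\begin{lemma}\label{le1}
For any estimate $\eta_n$, the classifier $\phi_n=1_{\{\eta_n>1/2\}}$ satisfies
$\mathcal E(\phi_n)\le2\,\EXP\int|\eta_n-\eta|\,d\PROB_X$.
\end{lemma}

\noindent\textbf{Proof.}
This is Theorem 2.2 of Devroye, Gy\"orfi and Lugosi (1996). \hfill$\Box$

\medskip
The next two lemmas concern a single step, and in them $\eta$ is a number in
$[0,1]$. Let $J\le n$. Let $A\subseteq\{1,\dots,K\}$ with $1\le|A|\le n$, and let
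$\psi\in[-1,1]^K$ satisfy
\begin{equation}\label{below}
\psi_k\le\eta\qquad(k\in A).
\end{equation}
Let $u\in\R^K$ have no zero component, and define $a_{j,k}$ and $Q_j$ by
(\ref{head}). Set
\[
\delta=\frac1J,\qquad\Delta_j=\eta-\tau_j,\qquad
\varepsilon=\eta-\max_{k\in A}\psi_k+8\delta\log n,\qquad L=32\log n.
\]
Then $|\Delta_j|\le1$ and $\varepsilon\ge8\delta$. We measure underestimation and
overestimation by
\[
U=\delta\sum_{j:\,\Delta_j\ge\varepsilon}\Delta_j\,e^{-Q_j}
\qquad\text{and}\qquad
V=\delta\sum_{j:\,\Delta_j\le-\delta}|\Delta_j|\,Q_j\,e^{-Q_j},
\]
and we use the potential
\[
\Phi(u)=\|u\|^2-L\sum_{k\in A}\log(u_k^2).
\]

\begin{lemma}\label{le2}
Let $Y$ be a $[0,1]$-valued random variable with mean $\eta$, and set
$u'=u-\frac1{32}\nabla_u\ell(u,\psi,Y)$. Then $|u_k'|\ge\frac78|u_k|$ for all $k$,
$\|u'\|^2\le\|u\|^2+1$, and
\[
U+\frac V2\le2\varepsilon^2+4\big(\Phi(u)-\EXP\,\Phi(u')\big).
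\]
\end{lemma}

\noindent\textbf{Proof.}
Put $h_{j,k}=e^{-Q_j}a_{j,k}\in[0,1]$. Differentiating (\ref{loss}) gives
\[
u_k'=u_k\Big(1+\frac{r_k}8\Big),\qquad\text{where }
r_k=\delta\sum_{j=1}^J(Y-\tau_j)\,h_{j,k}.
\]
We have $|r_k|\le1$ and $\sum_ku_k^2|r_k|\le\delta\sum_jQ_je^{-Q_j}\le1$. This proves
the first two assertions. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\begin{equation}\label{step}
4\big(\Phi(u')-\Phi(u)\big)\le
\sum_{k=1}^Ku_k^2\Big(r_k+\frac{r_k^2}{16}\Big)
-L\sum_{k\in A}\Big(r_k-\frac{r_k^2}8\Big).
\end{equation}

We now bound $r_k^2$ by an expression that is linear in the $h_{j,k}$. For each $j$,
at most $2J|\Delta_j|+1$ indices $i$ satisfy $|\Delta_i|\le|\Delta_j|$. Hence
\[
r_k^2\le\delta^2\Big(\sum_jh_{j,k}\Big)^2
\le2\delta^2\sum_jh_{j,k}\sum_{i:\,|\Delta_i|\le|\Delta_j|}h_{i,k}
\le\delta\sum_j\big(4|\Delta_j|+2\delta\big)h_{j,k}.
\]
Moreover $\EXP r_k=\delta\sum_j\Delta_jh_{j,k}$. Taking expectations in
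(\ref{step}), we obtain
\begin{equation}\label{drift}
4\big(\EXP\,\Phi(u')-\Phi(u)\big)\le
\delta\sum_{j=1}^Je^{-Q_j}\big(\alpha_jQ_j-L\gamma_jS_j\big),
\end{equation}
where
\[
S_j=\sum_{k\in A}a_{j,k},\qquad
\alpha_j=\Delta_j+\frac{|\Delta_j|}4+\frac\delta8,\qquad
\gamma_j=\Delta_j-\frac{|\Delta_j|}2-\frac\delta4.
\]

First let $\Delta_j\ge\varepsilon$. By the definition of $\varepsilon$, some $k\in A$
has $J(\psi_k-\tau_j)\ge8\log n$, so $S_j\ge1/2$. Also $\alpha_j\le\frac32\Delta_j$
and $\gamma_j\ge\frac14\Delta_j$. Using $\log n\ge1$ and
$\sup_Q(Q-b)e^{-Q}=e^{-b-1}$, we see that the $j$-th summand in (\ref{drift}) is at
most
\[
\Delta_je^{-Q_j}\Big(\frac32Q_j-4\log n\Big)
\le-\Delta_je^{-Q_j}+\frac32\Delta_j(Q_j-2\log n)e^{-Q_j}
\le-\Delta_je^{-Q_j}+\delta^2.
\]

Now let $\Delta_j<\varepsilon$. We claim that $-L\gamma_jS_je^{-Q_j}\le2\delta^2$. If
$\Delta_j\ge\delta$, this holds because $\gamma_j\ge0$. If $\Delta_j<\delta$, then
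(\ref{below}) gives $J(\psi_k-\tau_j)<1$ for all $k\in A$. Since $\sigma(t)\le e^t$
and $n\ge3$,
\[
LS_j\le32\log n\cdot n\cdot e\cdot n^{-8}\le n^{-2}\le\delta^2,
\]
and the claim follows from $|\gamma_j|\le2$.

It remains to bound $\alpha_jQ_je^{-Q_j}$ for $\Delta_j<\varepsilon$. If
$\Delta_j\le-\delta$, then $\alpha_j\le-|\Delta_j|/2$. At most
$J\varepsilon+2\le2J\varepsilon$ indices satisfy $-\delta<\Delta_j<\varepsilon$. For
each of them $\alpha_j\le\frac{81}{64}\varepsilon$, and so
$\alpha_jQ_je^{-Q_j}\le\varepsilon/2$.

Altogether, the right-hand side of (\ref{drift}) is at most
$-U-V/2+\varepsilon^2+2\delta^2$. As $2\delta^2\le\varepsilon^2$, the lemma follows.
\hfill$\Box$

\medskip
A threshold $\tau_j>\eta$ with large $Q_j$ contributes almost nothing to $V$,
although it contributes fully to the error. The next lemma shows that $V$ controls
the error all the same, because $Q_j$ cannot fall abruptly as $j$ grows.

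\begin{lemma}\label{le3}
If $\|u\|^2\le n$, then $|m(u,\psi)-\eta|\le2\varepsilon+J(U+7V)$.
\end{lemma}

\noindent\textbf{Proof.}
The number $\delta\cdot|\{j:\Delta_j>0\}|$ differs from $\eta$ by at most
$\delta/2$. At most $J\varepsilon+2$ indices satisfy $-\delta<\Delta_j<\varepsilon$.
Therefore
\begin{equation}\label{split}
|m(u,\psi)-\eta|\le\varepsilon+\frac52\delta
+\delta\sum_{j:\,\Delta_j\ge\varepsilon}e^{-Q_j}
+\delta\sum_{j:\,\Delta_j\le-\delta}\big(1-e^{-Q_j}\big).
\end{equation}
The first two terms sum to at most $2\varepsilon$, and the third is at most $JU$. We
split the last term according to the size of $Q_j$.

If $\Delta_j\le-\delta$ and $Q_j\le1$, then
$1-e^{-Q_j}\le Q_j\le3J|\Delta_j|Q_je^{-Q_j}$. These indices contribute at most
$3JV$.

Suppose that some index satisfies $\Delta_j\le-\delta$ and $Q_j>1$, and let $i$ be
the largest one. There are at most $J|\Delta_i|$ such indices, so they contribute at
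most $|\Delta_i|$. Since $\psi_k\le1$ for all $k$, we have
$Q_J\le n\cdot e^{1/2}n^{-8}<1$. Thus $i<J$, and $Q_{i+1}\le1$ by the choice of $i$.
On the other hand, $\sigma(t-1)\ge\sigma(t)/e$ gives $Q_{i+1}\ge Q_i/e>1/e$. On
$[1/e,1]$ we have $Qe^{-Q}\ge e^{-1-1/e}>1/4$. Consequently
\[
|\Delta_i|\le|\Delta_{i+1}|\le4|\Delta_{i+1}|Q_{i+1}e^{-Q_{i+1}}\le4JV.
\]
Inserting these bounds in (\ref{split}) proves the lemma. \hfill$\Box$

\medskip
Together the two lemmas give an oracle inequality. It needs no independence, and
the outputs of the blocks may change arbitrarily over time.

\begin{lemma}\label{le4}
Let $J\le n$ and $A\subseteq\{1,\dots,K\}$ with $1\le|A|\le n$. Let
$\mathcal F_1\subseteq\dots\subseteq\mathcal F_{n+1}$ be $\sigma$-algebras. For
$t=1,\dots,n$, let $\psi^{(t)}\in[-1,1]^K$ be $\mathcal F_t$-measurable and let
$Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. Assume that almost surely
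\[
\Gamma_t:=\EXP\{Y_t\mid\mathcal F_t\}-\max_{k\in A}\psi_k^{(t)}\ge0.
\]
Set $u_k^{(0)}=K^{-1/2}$ and
$u^{(t)}=u^{(t-1)}-\frac1{32}\nabla_u\ell(u^{(t-1)},\psi^{(t)},Y_t)$. Then, with an
absolute constant $c_5$,
\begin{align*}
&\frac1n\sum_{t=1}^n
\EXP\big|m(u^{(t-1)},\psi^{(t)})-\EXP\{Y_t\mid\mathcal F_t\}\big|\\
&\qquad\le c_5\bigg(\frac{(\log n)^2}J+\frac{J\,|A|\log n\,\log(nK)}n
+\frac Jn\sum_{t=1}^n\EXP\,\Gamma_t^2\bigg).
\end{align*}
\end{lemma}

\noindent\textbf{Proof.}
By Lemma \ref{le2} and induction, $\|u^{(t)}\|^2\le t+1$ and
$|u_k^{(t)}|\ge(7/8)^tK^{-1/2}$. So each $\Phi(u^{(t)})$ is bounded, and Lemmas
\ref{le2} and \ref{le3} apply to step $t$ conditionally on $\mathcal F_t$, with
$\varepsilon_t=\Gamma_t+8(\log n)/J$. We have $U+7V\le14(U+V/2)$ and
$2\varepsilon_t\le J\varepsilon_t^2$. Hence
\[
\big|m(u^{(t-1)},\psi^{(t)})-\EXP\{Y_t\mid\mathcal F_t\}\big|
\le29J\varepsilon_t^2
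+56J\Big(\Phi(u^{(t-1)})-\EXP\{\Phi(u^{(t)})\mid\mathcal F_t\}\Big).
\]
When we take expectations and sum over $t$, the last term telescopes. We have
$\Phi(u^{(0)})=1+L|A|\log K$, and $q-L\log q\ge L-L\log L$ for all $q>0$. Therefore
\[
\Phi(u^{(0)})-\Phi(u^{(n)})\le L|A|\log(LK)\le128\,|A|\log n\,\log(nK),
\]
where we used $L\le n^4$. The bound
$\varepsilon_t^2\le2\Gamma_t^2+128(\log n)^2/J^2$ completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Remark 5.}
A probabilistic decision list of length $s$ on $\{0,1\}^r$ with decreasing
probabilities has the form $\eta(x)=\max_{i\le s}p_il_i(x)$, where each $l_i$ is a
literal or the constant $1$. Use as blocks all functions $(j/J)\,l(x)$ of this kind
with $0\le j\le J$, and let $J=\lceil(n/(s\log(nr)))^{1/2}\rceil$. Rounding the $p_i$
down gives a set $A$ with $0\le\Gamma_t\le1/J$. For $n\ge s\log(nr)$, Lemma \ref{le4}
yields an $L_1$ error of order $(\log n)^2(s\log(nr)/n)^{1/2}$. Thus stochastic
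gradient descent learns these lists of Kearns and Schapire (1994) from a sample
that is nearly linear in their length and nearly logarithmic in the number of
variables.

\medskip
We turn to approximation. The next lemma is a standard finite difference argument
(cf.\ Mhaskar (1996)).

\begin{lemma}\label{le5}
Let $R=(D+1)\binom{d+D}D$. Let $\pi$ be a polynomial on $\R^d$ of degree at most $D$
whose coefficients are bounded in absolute value by $\Lambda\ge1$. For every
$t\in(0,1]$ there is a weight vector $\theta$ with
\[
\|\theta\|_\infty\le c_6\Lambda t^{-D}\qquad\text{and}\qquad
\sup_{z\in[0,1]^d}|g_\theta(z)-\pi(z)|\le c_6\Lambda t,
\]
where $c_6$ depends only on $d$ and $D$.
\end{lemma}

\noindent\textbf{Proof.}
By polarization, the polynomials of degree at most $D$ have a basis of
$\binom{d+D}D$ functions of the form $(w^Tz)^i$ with $0\le i\le D$. Fix such a basis.
The coordinates of $\pi$ in it are $O(\Lambda)$. Since $\sigma$ is real analytic and
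not a polynomial, there is $b\in\R$ with $\sigma^{(i)}(b)\ne0$ for all $i\le D$. By
the mean value theorem for finite differences,
\[
\frac1{t^i\sigma^{(i)}(b)}\sum_{l=0}^i(-1)^{i-l}\binom il\sigma(b+l\,t\,w^Tz)
=(w^Tz)^i\,\frac{\sigma^{(i)}(\xi)}{\sigma^{(i)}(b)}
\]
for some $\xi$ with $|\xi-b|\le i\,t\,|w^Tz|$. The right-hand side equals
$(w^Tz)^i+O(t)$ uniformly on $[0,1]^d$. The left-hand side uses at most $D+1$
channels. Summing over the basis proves the lemma. \hfill$\Box$

\medskip
From now on $D$, $R$ and $\beta_n$ are as in Theorem \ref{th1}, and
$\zeta_n=n^{-2}\beta_n^{-1}$. Since $0\le\sigma\le1$ and $0\le\sigma'\le1/4$,
\begin{equation}\label{lip}
\|\nabla_\theta g_\theta(z)\|_\infty\le\beta_n
\qquad\text{if }\|\theta\|_\infty\le\beta_n+1\text{ and }z\in[0,1]^d.
\end{equation}

\begin{lemma}\label{le6}
There are $n_0$ and $c_7$, depending only on $p,C,d,D$, with the following property.
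Let $f:\R^d\to[0,1]$ be $(p,C)$-smooth, $n\ge n_0$, $h\in[1/n,1]$ and $y\in[0,1]^d$.
Then there is $\theta_y$ with $\|\theta_y\|_\infty\le\beta_n-1$ such that, whenever
$\|\theta-\theta_y\|_\infty\le2\zeta_n$ and $z\in[0,1]^d$,
\[
g_\theta(z)\le f(z),\qquad\text{and}\qquad
g_\theta(z)\ge f(z)-3c_7h^p-\frac4n\quad\text{if }\|z-y\|\le h.
\]
\end{lemma}

\noindent\textbf{Proof.}
The Taylor polynomial $P_y$ of $f$ at $y$ of degree $\lceil p\rceil-1$ satisfies
$|f(z)-P_y(z)|\le c_7\|z-y\|^p$ on $\R^d$. In particular $|P_y|\le1+c_7$ on the unit
ball around $y$. By the equivalence of norms on polynomials of bounded degree, the
coefficients of $P_y$ are bounded by a constant. Let $D'=2\lceil p/2\rceil\le D$ and
\[
\pi_y(z)=P_y(z)-c_7h^p-c_7h^{p-D'}\|z-y\|^{D'}-\frac2n.
\]
Because $\|z-y\|^p\le h^p+h^{p-D'}\|z-y\|^{D'}$, we have $\pi_y\le f-2/n$ everywhere.
For $\|z-y\|\le h$ we have $\pi_y(z)\ge f(z)-3c_7h^p-2/n$.

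The function $\pi_y$ is a polynomial of degree at most $D$. Its coefficients are
$O(n^2)$, since $h^{p-D'}\le h^{-2}\le n^2$. Apply Lemma \ref{le5} with $t=n^{-4}$.
For large $n$ it gives $\theta_y$ with
$\|\theta_y\|_\infty=O(n^{4D+2})\le\beta_n-1$ and $|g_{\theta_y}-\pi_y|\le1/n$ on
$[0,1]^d$. If $\|\theta-\theta_y\|_\infty\le2\zeta_n$, then (\ref{lip}) gives
$|g_\theta-g_{\theta_y}|\le2R(d+2)n^{-2}\le1/n$ on $[0,1]^d$ for large $n$. Thus
$|g_\theta-\pi_y|\le2/n$, and both inequalities follow. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

The first inequality is Lemma \ref{le1}. For the second we may assume that $n$ is
large, because $|\eta_n-\eta|\le1$. Set $h=n^{-1/(2p+d^*)}$. Partition $\mathcal Z$
into $s\le c_0h^{-d^*}$ nonempty sets of diameter at most $h$, and choose one point
from each. Call these points $y_1,\dots,y_s$. Then $h\ge1/n$, $s\le n$, $J\le n$, and
\begin{equation}\label{balance}
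h^p\le\frac2J,\qquad
\frac1J\le n^{-\frac p{2p+d^*}},\qquad
\frac{Js}n\le2c_0\,n^{-\frac p{2p+d^*}}.
\end{equation}
Let $\theta_{y_1},\dots,\theta_{y_s}$ be given by Lemma \ref{le6}.

In the \emph{first step} we find these weight vectors in the initialization. Let
$E_n$ be the event that for each $i\le s$ there is an index $k_i$ with
$\|\theta_{k_i}^{(0)}-\theta_{y_i}\|_\infty\le\zeta_n$. For fixed $i$, a given index
has this property with probability
$(\zeta_n/\beta_n)^{R(d+2)}=n^{-(8D+8)R(d+2)}\ge n/K$. By independence,
\[
\PROB(E_n^c)\le s(1-n/K)^K\le ne^{-n}.
\]

In the \emph{second step} we show that
\begin{equation}\label{move}
\|\theta_k^{(t)}-\theta_k^{(0)}\|_\infty\le\frac tn\,\zeta_n
\qquad(k\le K,\ t\le n).
\end{equation}
Since $\sigma'\le\sigma$, we have
$0\le\partial Q_j/\partial\psi_k\le Ju_k^2a_{j,k}\le JQ_j$. Hence (\ref{loss}) gives
\[
\Big|\frac{\partial\ell}{\partial\psi_k}\Big|\le2\sum_{j=1}^JQ_je^{-Q_j}\le J\le n.
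\]
Suppose that (\ref{move}) holds for $t-1$. Then (\ref{lip}) applies to
$\theta_k^{(t-1)}$, so step $t$ changes each component of $\theta_k$ by at most
$\mu_nn\beta_n\le\zeta_n/n$. This proves (\ref{move}) by induction.

In the \emph{third step} we check the assumption of Lemma \ref{le4}. Fix an
initialization in $E_n$, and let $A=\{k_1,\dots,k_s\}$. By (\ref{move}),
$\theta_{k_i}^{(t)}$ stays within $2\zeta_n$ of $\theta_{y_i}$. Lemma \ref{le6} gives
$g_{\theta_k^{(t)}}\le f$ on $[0,1]^d$ for $k\in A$. Taking the maximum over the
windows and using $\eta\ge0$, we get $\psi_{\theta_k^{(t)}}(x)\le\eta(x)$ for every
image $x$.

If all windows of $x$ lie in $\mathcal Z$, then a window at which $f$ is maximal is
within distance $h$ of some $y_i$. The second inequality of Lemma \ref{le6} and
(\ref{balance}) now show that
\begin{equation}\label{gap}
0\le\eta(x)-\max_{k\in A}\psi_{\theta_k^{(t)}}(x)\le3c_7h^p+\frac4n\le\frac{c_8}J
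\qquad(t=0,\dots,n).
\end{equation}

In the \emph{fourth step} we apply Lemma \ref{le4} for this fixed initialization. Let
$\mathcal F_t$ be generated by $(X_1,Y_1),\dots,(X_{t-1},Y_{t-1})$ and $X_t$, let
$\mathcal F_{n+1}$ be generated by the whole sample, and let
$\psi_k^{(t)}=\psi_{\theta_k^{(t-1)}}(X_t)$. Then
$\EXP\{Y_t\mid\mathcal F_t\}=\eta(X_t)$, and the recursion in Lemma \ref{le4} is the
recursion for $u$ in (\ref{sgd}). By (\ref{gap}), $0\le\Gamma_t\le c_8/J$ almost
surely.

Finally we integrate over the initialization. Since $X_t$ is independent of
$\mathbf w^{(t-1)}$,
\begin{align*}
\EXP\int|\eta_n-\eta|\,d\PROB_X
&\le\frac1n\sum_{t=1}^n\EXP\big|m_{\mathbf w^{(t-1)}}(X_t)-\eta(X_t)\big|\\
&\le ne^{-n}+c_5\bigg(\frac{(\log n)^2}J+\frac{Js\log n\,\log(nK)}n
+\frac{c_8^2}J\bigg).
\end{align*}
The theorem follows from (\ref{balance}) and $K\ge n$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

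Again let $n$ be large, and take $h$ and the partition of $\mathcal Z$ into $s$ cells
from the previous proof. Call a cell occupied if it contains a window of
$X_1',\dots,X_n'$. From each occupied cell choose one such window $y$, and let $A$
consist of the pairs $(y,\lfloor Jf(y)\rfloor)$. Then $1\le|A|\le s$ almost surely.
Because $p\le1$,
\[
\lfloor Jf(y)\rfloor/J-C\|z-y\|^p\le f(z)\qquad\text{for all }z,
\]
and the left-hand side is at least $f(z)-1/J-2Ch^p$ if $z$ lies in the cell of $y$.

Let $z^*(x)$ be the first window of $x$ at which $f$ is maximal, and let $\Gamma_t$ be
as in Lemma \ref{le4}. We have shown that $0\le\Gamma_t\le2$, and that
$\Gamma_t\le(1+4C)/J$ if the cell of $z^*(X_t)$ is occupied. Let $\pi_i$ be the
probability that $z^*(X)$ lies in the $i$-th cell. The cell of $z^*(X_t)$ is
unoccupied with probability at most $\sum_{i\le s}\pi_i(1-\pi_i)^n\le s/n$. Hence
\[
J\cdot\EXP\,\Gamma_t^2\le\frac{(1+4C)^2}J+\frac{4Js}n.
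\]
Apply Lemma \ref{le4} conditionally on $X_1',\dots,X_n'$, and conclude as in the
fourth step above. Since $\log(nK)=O(\log(nd_1d_2))$, this gives the stated bound.

Each gradient step takes $O(K(Nd+J))$ operations. We have $J\le2\sqrt n$ and
$N,d\le d_1d_2$, so $n$ steps take $O((nd_1d_2)^3)$ operations. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Fix an infinitely differentiable function $B:\R\to[0,1]$ with $B(0)=1$ and support in
$(-1/2,1/2)$. We use a standard fact: a sum of disjointly supported copies of a fixed
smooth bump, scaled to width $h\le1$ and to heights of modulus at most $bh^p$, is
$(p,C/2)$-smooth if $b$ is a small enough constant.

\medskip\noindent\textbf{a)}
We embed the usual hypercube construction for classification (cf.\ Yang (1999)) in the
model. Let $\nu=\lceil n^{1/(2p+d)}\rceil$ and
$\mathcal G=\{\frac12+\frac i{2\nu}:i=1,\dots,\nu\}^d$. Let the upper left window of
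$X$ be uniform on $\mathcal G$, and let all other pixels be zero. Choose an infinitely
differentiable $\chi:\R^d\to[0,1]$ with compact support in $(0,2)^d$ that equals $1$
on $[1/2,1]^d$. For $\omega\in\{-1,1\}^{\mathcal G}$ and $a=b\nu^{-p}$, set
\[
f_\omega(z)=\frac12-b\,(1-\chi(z))
+a\sum_{y\in\mathcal G}\omega_y\prod_{i=1}^dB\big(2\nu(z_i-y_i)\big).
\]
For a small constant $b\le1/8$, this function is $(p,C)$-smooth with values in
$[0,1]$. Every window of $X$ other than the upper left one contains a zero pixel, and
there $f_\omega=1/2-b$. So $\eta(X)=1/2+a\omega_y$ when the upper left window is $y$.

Changing one sign $\omega_y$ changes the law of the sample by a Kullback--Leibler
divergence of at most $16a^2n\nu^{-d}\le16b^2\le1/4$. By Pinsker's inequality, the
total variation distance is at most $1/2$. Hence, for uniformly distributed $\omega$,
any classifier differs from the Bayes classifier at each point of the support with
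probability at least $1/4$. Its average excess risk is at least $2a\cdot\frac14$, which
proves a).

\medskip\noindent\textbf{b)}
We use a dimension argument of the kind found in Barron (1993) and in Kamath,
Montasser and Srebro (2020). Let $\nu=\lceil(2n^\rho)^{1/N}\rceil$. Enumerate the points
$j/(N\nu)$, $j=1,\dots,N\nu$, as $\xi_{i,l}$ with $i\le N$ and $l\le\nu$. For
$\mathbf l=(l_1,\dots,l_N)\in\{1,\dots,\nu\}^N$, let $x_{\mathbf l}$ be the image in
which the upper left pixel of the $i$-th window equals $\xi_{i,l_i}$ for each $i$, and
all remaining pixels are zero. Let $X$ be uniform on these $\nu^N$ images.

Let $z_1$ denote the upper left pixel of a window $z$. For
$\omega\in\{-1,1\}^{N\times\nu}$ and $a=b(N\nu)^{-p}$, set
\[
f_\omega(z)=a\sum_{i,l}\frac{1-\omega_{i,l}}2\,B\big(N\nu(z_1-\xi_{i,l})\big).
\]
For a small constant $b$ this defines a function $\eta_\omega\in\mathcal M$, and
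\[
\eta_\omega(x_{\mathbf l})=a\bigg(1-\prod_{i=1}^N\frac{1+\omega_{i,l_i}}2\bigg).
\]
Regard $\eta_\omega$ as a multilinear polynomial in $\omega$ with coefficients in
$L_2(\PROB_X)$. The coefficient of $\prod_i\omega_{i,l_i}$ is
$-a2^{-N}1_{\{x_{\mathbf l}\}}$.

Fix $\mathcal V$, and let $\Pi$ be the orthogonal projection onto its orthogonal
complement in $L_2(\PROB_X)$. The functions $\nu^{N/2}1_{\{x_{\mathbf l}\}}$ form an
orthonormal basis of $L_2(\PROB_X)$. For uniformly distributed $\omega$, Parseval's
identity gives
\[
\EXP_\omega\|\Pi\eta_\omega\|^2_{L_2(\PROB_X)}
\ge\frac{a^2}{4^N}\sum_{\mathbf l}\|\Pi1_{\{x_{\mathbf l}\}}\|^2_{L_2(\PROB_X)}
=\frac{a^2}{4^N}\cdot\frac{\mathrm{tr}\,\Pi}{\nu^N}\ge\frac{a^2}{2\cdot4^N},
\]
because $\mathrm{tr}\,\Pi\ge\nu^N-n^\rho\ge\nu^N/2$. The law of $\mathcal V$ does not
depend on $\omega$. We may therefore average over $\mathcal V$ and then choose the worst
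$\omega$. Since $\nu\le4n^{\rho/N}$, this proves b). \hfill$\Box$

\end{document}
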